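# Margins, Set Cover, and Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting with small steps maximizes margins when the loss is asymptotically exponential. This paper determines how much of the maximum margin survives when the loss merely decays quickly. On $m$ separable examples, shrinkage secures a $1/H_m$ fraction of it for every rapidly decaying convex loss, where $H_m$ is the harmonic number, and this fraction is optimal for every $m$. If the loss and its first two derivatives are within a factor $C$ of the exponential, the worst ratio of maximum to attained margin is $(1+o(1))\ln\min\{m,C^2\}$, even for binary weak learners. The earlier bound was $C^2$. A logarithmic ratio persists for $l_p$ steepest descent for every $p\in[1,\infty]$ except $p=2$, where the ratio is one.

## 1. Introduction

Boosting is coordinate descent on an empirical risk, and shrinkage multiplies each of its steps by a small constant $\nu$ (Friedman, 2001). Telgarsky (2013) analyzed this procedure with two classes of losses. The risk converges quickly for the class $\mathbb L$, whose members agree with the exponential, along with two derivatives, up to a factor $C$. Margin maximization is proved only for the subclass $\mathbb L_\infty$ in which this factor tends to one, a restriction described there as "likely unnecessary". There is a good reason to expect so: for every loss in $\mathbb L$, the $l_1$-constrained risk minimizers approach the maximum margin, and small steps ought to track them.

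This paper asks what the gap between the two classes costs. *As $\nu\to0$, how large can the ratio of the maximum margin to the attained margin be?* The answer is the approximation ratio of greedy set cover. Write $H_m:=\sum_{k=1}^m1/k$ and $L:=\ln\min\{m,C^2\}$. The results are as follows, with $L$ large in the two middle rows.

| Method | Losses | Worst ratio |
|---|---|---|
| Boosting | $\mathbb L$, or all rapidly decaying losses | exactly $H_m$ |
| Boosting with binary weak learners | factor at most $C$ | between $L-15\ln L$ and $L+1$ |
| $l_p$ steepest descent, $p\ne2$ | factor at most $C$ | $\Theta_p(L)$ |
| $l_2$ steepest descent | $\mathbb L$ | $1$ |

Set cover appears because a loss in $\mathbb L$ can be almost linear over long intervals. Every example must be carried across each such interval, and it loses nearly all of its weight once it is across. The algorithm thus solves a covering problem greedily, over and over, and smaller steps do not improve its choices.

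### 1.1. Outline

Section 2 gives the losses, the algorithm, and four step sizes. Section 3 contains the margin guarantees and the matching examples for boosting. Section 4 treats other norms, and Section 5 lists some remaining questions. Proofs are in the appendices.

### 1.2. Related Work

The closest result is in Section 3.2 of Telgarsky (2013). Applied to a loss in $\mathbb L$, the proofs there give ratio $C^2$ for the Wolfe step and $C^6$ for the quadratic step. Zhang & Yu (2005) had earlier obtained margin maximization with small steps and the exponential loss. Without shrinkage, AdaBoost can miss the maximum margin (Rudin et al., 2004).

Rosset et al. (2003) showed that rapid decay of the loss makes the $l_p$ regularization path maximize the margin. Ji et al. (2020) proved that, for general convex decreasing losses, gradient descent and the $l_2$ regularization path have the same limiting direction whenever either has one. The last row of the table is essentially their result, and the proof given here adapts their argument. They also show that the limiting direction has margin at least $\gamma^2/(2m)$, where $\gamma$ is the maximum margin, and that polynomial tails can cost a power of $m$.

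Gunasekar et al. (2018) extended margin maximization under the exponential loss to every norm. Nacson et al. (2019) studied other tails for gradient descent, and Tsilivis et al. (2024) studied steepest descent on homogeneous networks. These works impose regularity on the tail which the losses below need not have.

Two ideas come from elsewhere. The harmonic bound for greedy set cover is due to Johnson (1974), Lovász (1975), and Chvátal (1979), and the matrices of Section 3.2 are modeled on its standard tight examples. Section 4 uses asymmetric two-valued functions in the manner of Opial (1967), whose example shows that the duality map of $L_p$ is not weakly continuous for $p\ne2$.

## 2. Algorithms and Notation

Fix $p\in[1,\infty]$ with conjugate exponent $q$. Boosting is the case $p=1$. An instance is a matrix $A\in\mathbb R^{m\times n}$ whose rows have $l_q$ norm at most one. In boosting, $A_{ij}=-y_ih_j(x_i)$, and $A$ is *binary* if its entries are $\pm1$. A weighting $\lambda$ has unnormalized margins $u=-A\lambda$, and
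$$\mathcal M(A\lambda):=\frac{\min_iu_i}{\|\lambda\|_p},\qquad \gamma:=\max_{\lambda\ne0}\mathcal M(A\lambda).$$
All instances are separable, meaning $\gamma>0$.

### 2.1. The Families of Loss Functions

A *loss* is a differentiable, strictly convex $\ell:\mathbb R\to(0,\infty)$ which tends to $0$ at $-\infty$. Put
$$f(x):=\ell(-x),\qquad g(x):=\ell'(-x),\qquad F(\lambda):=\sum_{i=1}^m f(u_i).$$
Both $f$ and $g$ are continuous and decrease strictly to zero.

**Definition 2.1.** A loss belongs to $\mathbb V$, and is called *rapidly decaying*, if $f(cx)/f(x)\to0$ as $x\to\infty$ for every $c>1$.

For twice continuously differentiable $\ell$, let $C_\ell(z)$ be the least $C\ge1$ with $e^x/C\le\ell^{(i)}(x)\le Ce^x$ for all $x\le z$ and $i\in\{0,1,2\}$. The loss belongs to $\mathbb L$ if $C_\ell(z)$ is always finite. In that case set $C_\infty:=\lim_{z\to-\infty}C_\ell(z)$, and for other losses set $C_\infty:=\infty$. The class $\mathbb L_\infty$ consists of the losses with $C_\infty=1$.

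Thus $\mathbb L_\infty\subset\mathbb L\subset\mathbb V$. The class $\mathbb V$ is given by the condition of Rosset et al. (2003).

### 2.2. Algorithm

Start from $\lambda_0=0$, and write $u_t:=-A\lambda_t$ and $F_t:=F(\lambda_t)$. Round $t$ forms the probability vector $w_i\propto g(u_{t-1,i})$. The *edge* of an $l_p$ unit vector $v$ is $-w^\top Av$. The algorithm picks a unit vector $v_t$ of largest edge $\gamma_t\ge\gamma$, which for $p=1$ is taken to be a signed coordinate vector. It then sets $\lambda_t:=\lambda_{t-1}+\alpha_tv_t$.

Let $\varphi(\alpha):=F(\lambda_{t-1}+\alpha v_t)$ and $C_t:=C_\ell(\ell^{-1}(F_{t-1}))$. For $\nu\in(0,1]$, the step sizes of Telgarsky (2013) are the following.

- **Quadratic upper bound** (for $\ell\in\mathbb L$): $\alpha_t=\nu\gamma_t/C_t^4$.
- **Wolfe** (for any loss): any $\alpha_t>0$ satisfying
$$\varphi(\alpha_t)\le\varphi(0)+(1-\nu/2)\alpha_t\varphi'(0),\tag{W1}$$
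$$\varphi'(\alpha_t)\ge(1-\nu/4)\varphi'(0).\tag{W2}$$
- **AdaBoost**: $\alpha_t=\nu\operatorname{artanh}\gamma_t$.
- **Optimal**: $\alpha_t=\nu\arg\min_\alpha\varphi(\alpha)$.

The last two are considered only when $p=1$, $A$ is binary, $\gamma<1$, $\ell\in\mathbb L$, and $\nu<C_1^{-4}$.

A *run* is a sequence produced by one of these rules under its stated conditions, with all ties resolved arbitrarily. Set $\eta:=\nu/2$ for the first two rules and $\eta:=\nu C_1^4$ for the last two. The path length is $s_t:=\sum_{i\le t}\alpha_i\ge\|\lambda_t\|_p$.

**Proposition 2.2.** In every run, $F_t$ decreases and $s_t\to\infty$. If $\ell\in\mathbb L$ and $eC_1^2\nu<\gamma$, the first two rules satisfy $\alpha_t\le eC_1^2\nu/\gamma$. The last two satisfy $\alpha_t\le\nu C_1^2\operatorname{artanh}\gamma_t$.

## 3. The Case of Boosting

### 3.1. Margin Guarantees

The results of this subsection hold for every $p$.

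**Theorem 3.1.** For every $\ell\in\mathbb V$, every instance, and every run,
$$\liminf_{t\to\infty}\mathcal M(A\lambda_t)\ge\frac{(1-\eta)\gamma}{\min\{H_m,\ 1+2\ln C_\infty\}}.$$

The proof measures path length against the least total weight compatible with a given risk:
$$\sigma(y):=\inf\Big\{\sum_ig(u_i):u\in\mathbb R^m,\ \sum_if(u_i)\ge y\Big\},\qquad y>0.$$

**Lemma 3.2.** In every run, $F_t\to0$, and for $t>t_0\ge0$,
$$(1-\eta)\gamma(s_t-s_{t_0})\le\int_{F_t}^{F_{t_0}}\frac{dy}{\sigma(y)}.$$

The two terms in Theorem 3.1 come from two estimates of this integral. The first uses the fact that the $k$th heaviest example holds at most $1/k$ of the weight. Unlike the usual covering argument, it allows individual margins to decrease.

**Lemma 3.3.** If $\ell\in\mathbb V$, every run satisfies
$$\liminf_{t\to\infty}\frac{\min_iu_{t,i}}{s_t}\ge\frac{(1-\eta)\gamma}{H_m}.$$

The second uses convexity to improve the inequality $f\le C^2g$ to $f\le(1+2\ln C)g$.

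**Lemma 3.4.** If $\ell\in\mathbb L$ and $t>t_0\ge0$, every run satisfies
$$\min_iu_{t,i}\ge\frac{(1-\eta)\gamma(s_t-s_{t_0})}{1+2\ln C_{t_0+1}}-\ln(C_{t_0+1}F_{t_0}).$$

This bound comes with a rate. For instance, the quadratic step has $s_t\ge t\nu\gamma/C_1^4$, so the error term in the normalized margin is $O(1/t)$.

### 3.2. Matching Examples

In both parts of the next theorem, the loss and the matrix are fixed before $\nu$ is chosen.

**Theorem 3.5.**

1. For every $m\ge2$ and $\epsilon>0$, there are $\ell\in\mathbb L$ and an $m\times(m+1)$ boosting instance such that, for all sufficiently small $\nu$, every quadratic or Wolfe run satisfies
$$\limsup_{t\to\infty}\mathcal M(A\lambda_t)\le\frac{(1+\epsilon)\gamma}{H_m}.$$
2. Suppose $L=\ln\min\{m,C^2\}$ exceeds an absolute constant. There are $\ell\in\mathbb L$ with $\sup_zC_\ell(z)\le C$ and a binary boosting instance with at most $m$ rows such that, for all sufficiently small $\nu$, every run of each of the four rules satisfies
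$$\limsup_{t\to\infty}\mathcal M(A\lambda_t)\le\frac{\gamma}{L-15\ln L}.$$

The derivative of the loss in these examples resembles a staircase.

**Lemma 3.6.** For $P\ge1$ and $0<\delta\le1/4$, there is a loss $\ell=\ell_{P,\delta}\in\mathbb L$ with $\sup_zC_\ell(z)\le3Pe^{P/2}/\delta$ such that, for every integer $i$,
$$1\le e^{(i+1/2)P}g(x)\le e^\delta\qquad\text{whenever }iP+\delta<x<(i+1)P.$$

These open intervals are the *plateaus*, and the intervals $[iP,iP+\delta]$ are the *cliffs*.

The matrices are built from a *template*. It has $N$ groups with positive integer multiplicities $\mu_k$, and margin columns
$$c_0:=\gamma\mathbf 1,\qquad c_k:=\beta_k\mathbf e_k\quad(1\le k\le N),$$
where $\gamma,\beta_k\in(0,1]$. With $\mu_{\le k}:=\sum_{i\le k}\mu_i$, the requirements are that, for some $\zeta>0$,
$$\frac{\beta_k\mu_k}{\mu_{\le k}}\ge(1+\zeta)\gamma\quad\text{for all }k,\qquad\quad\theta:=\Big(\sum_k\beta_k^{-1}\Big)^{-1}\le\gamma.\tag{3.1}$$
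The distribution $w^*_k:=\theta/\beta_k$ gives edge $\gamma$ to $c_0$ and edge $\theta$ to every other column. Hence $\gamma$ is the maximum margin, and $c_0$ alone attains it. The first requirement will ensure that $c_0$ is seldom chosen.

Call a sequence $u_t=u_{t-1}+\alpha_tc_{j_t}$ with $u_0=0$ *$\rho$-greedy* if $0<\alpha_t\le\rho$, $s_t\to\infty$, and the edge of $c_{j_t}$ under the weights $w_k\propto\mu_kg(u_{t-1,k})$ is always within $\rho$ of the largest.

**Lemma 3.7.** Take a template and a loss $\ell_{P,\delta}$ with $e^\delta(1+\mu_{\le N}e^{-P})<1+\zeta$. For all small $\rho$, every $\rho$-greedy sequence satisfies
$$\limsup_{t\to\infty}\frac{\min_ku_{t,k}}{s_t}\le\theta+\frac{2N\delta}P.$$

Binary weak learners can simulate a template, because greedy selection keeps the margins within each group nearly equal.

**Lemma 3.8.** Take $\ell\in\mathbb L$ and a template with all $\beta_k=1/2$ and $\gamma=2/d$, where $4$ divides $d$. There is a binary instance with $d\mu_{\le N}$ rows and maximum margin $\gamma$ which has the following property. For each $\rho>0$ and all small $\nu$, every run induces a $\rho$-greedy sequence $\bar u_t$ with the same step sizes, and $\mathcal M(A\lambda_t)\le\min_k\bar u_{t,k}/s_t$.

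### 3.3. Discussion

Theorems 3.1 and 3.5 give the first two rows of the table, since $\min\{H_m,1+2\ln C\}\le L+1$. In particular, $\mathbb L_\infty$ cannot be replaced by $\mathbb L$ in the margin maximization theorem of Telgarsky (2013). Two examples and three weak learners already suffice to lose nearly a third of the margin.

This failure differs from the one found by Rudin et al. (2004), which vanishes as the steps shrink. Here the steps may be arbitrarily small, the constrained optima do approach the maximum margin, and a single weak learner attains it. That weak learner nevertheless receives an arbitrarily small share of the total weight.

## 4. The Case of Other Norms

One might expect the logarithm to fade into a smaller power of $\ln m$ as $p$ moves from $1$ to $2$. In fact only its coefficient can change, until the logarithm disappears at $p=2$.

**Theorem 4.1.**

1. For every $p\in[1,\infty]\setminus\{2\}$, there are constants $K_p$ and $L_p$ with the following property. Whenever $L=\ln\min\{m,C^2\}\ge L_p$, there are $\ell\in\mathbb L$ with $\sup_zC_\ell(z)\le C$ and an instance with at most $m$ rows such that, for all sufficiently small $\nu$, every quadratic or Wolfe run satisfies
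$$\limsup_{t\to\infty}\mathcal M(A\lambda_t)\le K_p\gamma/L.$$
2. If $p=2$ and $\ell\in\mathbb L$, every run satisfies $\mathcal M(A\lambda_t)\to\gamma$.

By Theorem 3.1, the first part is optimal up to $K_p$. It includes sign descent, which is the case $p=\infty$.

For $p>1$ every coordinate moves, so a useful feature cannot simply go unselected. Instead, other features will cancel its effect. Each margin splits into a shared part $h$ and a private part $\psi_j$, and a step driven by one example does not increase the shared part.

**Lemma 4.2.** Let $p\in(1,\infty]\setminus\{2\}$. There are $b,\epsilon_0\in(0,1/2]$ and $\kappa<\infty$, depending only on $p$, for which the following holds. For every $N$, with $n=3^N+1$, there are linear functionals $h,\psi_1,\dots,\psi_N$ on $l_p^n$ such that each $\xi_j:=h+\psi_j$ has dual norm at most one and $\xi_j(\mathbf e_n)=b$. Moreover, if $w$ is a strictly positive probability vector and the unit vector $v$ maximizes $\sum_jw_j\xi_j(v)$, then:

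1. the last coordinate of $v$ is at least $b^{q-1}$, and $\psi_j(v)\ge0$ for all $j$;
2. $h(v)\le0$ whenever $\max_jw_j\ge1-\epsilon_0$;
3. $\sum_{j\in I}\psi_j(v)\le\kappa$ whenever the weights indexed by $I$ differ pairwise by factors of at least two.

Under a staircase loss and geometric multiplicities, examples on plateaus have widely separated weights. They must therefore divide a bounded total speed among themselves.

**Lemma 4.3.** In the setting of Lemma 4.2, let $R:=\lceil2/\epsilon_0\rceil$, and let $-A$ contain $R^{j-1}$ copies of the row $\xi_j$ for each $j$. Use the loss $\ell_{P,\delta}$ with $P=N\ln R$ and $\delta=1/(12N^2)$. Every run whose steps are at most $\delta$ satisfies
$$\min_j\xi_j(\lambda_t)\le P+(2\kappa+1)s_t/N.$$

## 5. Discussion

The losses in these examples are artificial. The exponential and logistic losses lie in $\mathbb L_\infty$ and are unaffected. What the examples show is that, for $p\ne2$, the margin depends on the local shape of the loss, which neither its decay rate nor the limit of its regularization path records. Theorem 3.1 limits that dependence to a logarithm.

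Three quantitative questions remain. The first is the exact worst ratio for a fixed $C$, particularly near $C=1$. The second is the best coefficient of $\ln m$ as a function of $p$, which is shown here to be one at $p=1$. The third is the exact analogue of $H_m$ for polynomial tails, where the regularization path itself loses margin.

## A. Deferred Material from Section 2

*Proof of Proposition 2.2.* Fix a round $t$, and assume inductively that $F_{t-1}\le F_0$, so that $C_t\le C_1$ when $\ell\in\mathbb L$. Write $u=u_{t-1}$, $\Delta=-Av_t\in[-1,1]^m$, and $W=\sum_ig(u_i)$. Then $\varphi'(0)=-\gamma_tW$. Wherever $\varphi\le\varphi(0)$, every margin is at least $f^{-1}(F_{t-1})$, so the comparisons defining $C_t$ apply.

*Quadratic step.* On this sublevel set, $\varphi''\le C_t^2\varphi\le C_t^4W$. Hence $\varphi$ decreases on $[0,\gamma_t/C_t^4]$, and there
$$\varphi(\alpha)\le\varphi(0)-\alpha\gamma_tW+\alpha^2C_t^4W/2.$$
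The step therefore satisfies (W1). Also $\alpha_t\ge\nu\gamma/C_1^4$, so $s_t\to\infty$.

*Wolfe step.* Descent follows from (W1). If $s_t$ were bounded, the iterates would converge, and so $\varphi'(\alpha_t)-\varphi'(0)\to0$. By (W2) this difference is at least $\nu\gamma W/4$, which would stay bounded away from zero. Thus $s_t\to\infty$.

*The upper bound under (W1).* Let $\ell\in\mathbb L$ and $a=\min\{\alpha_t,1\}$. By convexity, (W1) also holds at $a$. For $\alpha\in[0,a]$,
$$f''(u_i+\alpha\Delta_i)\ge e^{-u_i-1}/C_1\ge g(u_i)/(eC_1^2).$$
Cauchy–Schwarz then gives $\varphi''\ge\gamma_t^2W/(eC_1^2)$ on $[0,a]$, so
$$\frac{a^2\gamma_t^2W}{2eC_1^2}\le\varphi(a)-\varphi(0)-a\varphi'(0)\le\frac{\nu a\gamma_tW}2.$$
Hence $a\le eC_1^2\nu/\gamma<1$, and $a=\alpha_t$.

*AdaBoost and optimal steps.* Since $\gamma<1$, the binary vector $\Delta$ has both signs, and $\varphi$ has a minimizer $\alpha^*>0$. Put
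$$W_\pm(\alpha):=\sum_{i:\Delta_i=\pm1}g(u_i\pm\alpha),\qquad\omega:=\tfrac12\ln(W_+/W_-).$$
Then $-\varphi'=(W_++W_-)\tanh\omega$, $\omega(0)=\operatorname{artanh}\gamma_t$, and $\omega(\alpha^*)=0$. On $[0,\alpha^*]$, the bound $C_1^{-2}\le f''/g\le C_1^2$ gives $C_1^{-2}\le-\omega'\le C_1^2$. Therefore $C_1^{-2}\omega(0)\le\alpha^*\le C_1^2\omega(0)$, and both rules satisfy
$$\nu C_1^{-2}\omega(0)\le\alpha_t\le\nu C_1^2\omega(0)\le\alpha^*.$$
As $\omega(0)\ge\gamma$, the claims follow.

For later use, note that $\omega\ge(1-\eta)\omega(0)$ on $[0,\alpha_t]$. By concavity of $\tanh$ on $[0,\infty)$,
$$-\varphi'(\alpha)\ge(1-\eta)\gamma\sum_ig(u_i+\alpha\Delta_i)\qquad(0\le\alpha\le\alpha_t).\tag{A.1}$$
∎

## B. Deferred Material from Section 3

### B.1. Deferred Material from Section 3.1

*Proof of Lemma 3.2.* The function $\sigma$ is nondecreasing, and $\sigma(y)\ge g(f^{-1}(y/m))>0$. A step satisfying (W1) has $F_{t-1}-F_t\ge(1-\eta)\gamma\alpha_t\sigma(F_{t-1})$, and hence
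$$\int_{F_t}^{F_{t-1}}\frac{dy}{\sigma(y)}\ge(1-\eta)\gamma\alpha_t.$$
For the other two rules, (A.1) gives $-\varphi'\ge(1-\eta)\gamma\,\sigma(\varphi)$, which integrates to the same inequality. Now sum over rounds. Since $s_t\to\infty$, the integral diverges, which forces $F_t\to0$. ∎

*Proof of Lemma 3.3.* For $x\ge0$, define
$$y_k(x):=g^{-1}\big(g(x)/k\big),\qquad\Phi(x):=\sum_{k=1}^mf(y_k(x)).$$
Each $y_k$ is continuous and increasing, with $x=y_1\le\dots\le y_m$. The function $\Phi$ is continuous and decreases strictly to zero.

Suppose $u_1\le\dots\le u_m$ and $\sum_ig(u_i)<g(x)$. Then $kg(u_k)<g(x)$, so $u_k>y_k(x)$ for every $k$, and $\sum_if(u_i)<\Phi(x)$. This proves $\sigma(\Phi(x))\ge g(x)$. Changing variables in Stieltjes integrals,
$$\int_{\Phi(X)}^{\Phi(0)}\frac{dy}{\sigma(y)}\le\sum_{k=1}^m\int_0^X\frac{g(y_k(x))}{g(x)}\,dy_k(x)=\sum_{k=1}^m\frac{y_k(X)-y_k(0)}k\le H_my_m(X).$$

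Next, for $\epsilon>0$, monotonicity of $g$ gives
$$\epsilon x\,g((1+2\epsilon)x)\le f((1+\epsilon)x),\qquad\epsilon x\,g(x)\ge f(x)-f((1+\epsilon)x).$$
Since $\ell\in\mathbb V$, it follows that $g((1+2\epsilon)x)/g(x)\to0$. Hence $y_m(X)=(1+o(1))X$.

For large $t$, define $X_t$ by $\Phi(X_t)=F_t$. Then $X_t\to\infty$, and Lemma 3.2 gives
$$(1-\eta)\gamma s_t\le(H_m+o(1))X_t.$$
Finally, for each $\epsilon\in(0,1)$ and all large $t$,
$$f(\min_iu_{t,i})\le F_t\le mf(X_t)\le f((1-\epsilon)X_t),$$
so $\min_iu_{t,i}\ge(1-\epsilon)X_t$. ∎

*Proof of Lemma 3.4.* Put $C=C_{t_0+1}$. For $x\ge f^{-1}(F_{t_0})$,
$$f(x)\le\int_x^\infty\min\{g(x),Ce^{-y}\}\,dy=g(x)\Big(1+\ln\frac{Ce^{-x}}{g(x)}\Big)\le(1+2\ln C)g(x).$$
The constraint defining $\sigma(y)$ may be taken to be an equality, because raising margins lowers both sums. For $y\le F_{t_0}$, all margins are then at least $f^{-1}(F_{t_0})$, so $\sigma(y)\ge y/(1+2\ln C)$. Lemma 3.2 yields
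$$(1-\eta)\gamma(s_t-s_{t_0})\le(1+2\ln C)\ln(F_{t_0}/F_t).$$
The result follows from $e^{-u_{t,i}}\le Cf(u_{t,i})\le CF_t$. ∎

*Proof of Theorem 3.1.* Use $\|\lambda_t\|_p\le s_t$ in Lemmas 3.3 and 3.4. In the latter, let $t\to\infty$ and then $t_0\to\infty$. Since $F_t\to0$, the constants $C_{t_0+1}$ tend to $C_\infty$. ∎

### B.2. Deferred Material from Section 3.2

*Proof of Lemma 3.6.* Let $\pi$ be the continuous $P$-periodic function which, on $[0,P]$, is the constant $\delta/P$ plus a tent function of area $P-\delta$ supported on $[0,\delta]$. Then $\delta/P\le\pi\le2P/\delta$ and $\int_0^P\pi=P$. Define
$$\phi(x):=\int_0^x\pi,\qquad g:=e^{P/2-\phi},\qquad f(x):=\int_x^\infty g,\qquad\ell(z):=f(-z).$$
On $[\delta,P]$, $\phi(x)=P-\delta+\delta x/P\in[P-\delta,P]$, which gives the plateau estimate. The periodic function $\phi(x)-x$ takes values in $[-\delta,P]$. Hence $e^xg(x)$, and by integration $e^xf(x)$, lie in $[e^{-P/2},e^{P/2+\delta}]$. Since $f''=\pi g$ and $2e^\delta<3$, the bound on $C_\ell$ follows. ∎

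*Proof of Lemma 3.7.* Suppose no group is on a cliff, and let $k$ be the largest index among the groups on the lowest occupied plateau. By Lemma 3.6,
$$w_k\ge\frac{\mu_k}{e^\delta(\mu_{\le k}+\mu_{\le N}e^{-P})}.$$
By (3.1), the edge of $c_k$ is then at least
$$\gamma':=\frac{(1+\zeta)\gamma}{e^\delta(1+\mu_{\le N}e^{-P})}>\gamma.$$
Take $\rho<\min\{\delta,\gamma'-\gamma\}$. The column $c_0$, whose edge is $\gamma$, can now be chosen only when some group is on a cliff.

Let $a_t$ be the total length of the steps along $c_0$ through round $t$. Each margin is nondecreasing and lies in $[0,s_t]$. For a fixed group, the steps along $c_0$ that start with this group on a cliff move its margin, at speed $\gamma$, through nonoverlapping subintervals of $[0,s_t]\cap\bigcup_i[iP,iP+2\delta]$. Summing over groups gives $\gamma a_t\le2N\delta(s_t/P+1)$. Consequently,
$$\min_ku_{t,k}\le\langle w^*,u_t\rangle=\gamma a_t+\theta(s_t-a_t)\le\theta s_t+2N\delta(s_t/P+1).$$
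∎

*Proof of Lemma 3.8.* Index rows by $(k,a)\in[N]\times[d]$, and repeat row $(k,a)$ exactly $\mu_k$ times. For $0\le j\le N$, the columns of $-A$ of *type $j$* are all sign vectors on $[N]\times[d]$ whose average over group $k$ is $(c_j)_k$ for every $k$. Such vectors exist, since the averages $0$, $2/d$, and $1/2$ require $d/2$, $d/2+1$, and $3d/4$ positive entries.

Averaging within groups turns any weighting into a weighting of the template with no larger $l_1$ norm, so the maximum margin is at most $\gamma$. The uniform mixture of the type $0$ columns attains $\gamma$.

Let $\bar u_t$ be the vector of group averages of $u_t$. Choose $\epsilon\in(0,\rho]$ with
$$\epsilon':=e^{4C_1^2\epsilon}-1<\min\{\rho/2,\ \gamma,\ 1/4\}.$$
The induction hypothesis is that margins within each group differ by at most $2\epsilon$. It holds at $t=0$. Suppose it holds before round $t$.

All margins lie in $[f^{-1}(F_0),\infty)$, where $|(\ln g)'|\le C_1^2$. Replacing margins by their group averages therefore changes each normalized weight by a factor within $e^{\pm4C_1^2\epsilon}$. So every type $j$ column has edge within $\epsilon'$ of the template edge of $c_j$ at $\bar u_{t-1}$, and that template edge lies in $[0,1/2]$. This has three consequences.

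- A negated column has edge at most $\epsilon'<\gamma$ and is not chosen.
- The chosen type has template edge within $2\epsilon'<\rho$ of the largest.
- The edge $\gamma_t$ is at most $3/4$. By Proposition 2.2, $\alpha_t\le\epsilon$ once $\nu$ is below a threshold independent of $t$.

If row $(k,a)$ has smaller margin than row $(k,a')$, then it has larger weight. The chosen column cannot be $-1$ on the first and $+1$ on the second, since swapping these entries preserves the type and raises the edge. Thus a positive gap between two margins in a group either stays fixed or drops by $2\alpha_t\le2\epsilon$, and a zero gap grows to at most $2\epsilon$. This completes the induction.

Since no negated column is used, $\|\lambda_t\|_1=s_t$. The least margin is at most the least group average, which proves the last claim. ∎

*Proof of Theorem 3.5.* (Part 1.) Take $0<\zeta<\min\{\epsilon,1/2\}$ and
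$$N=m,\qquad\mu_k=1,\qquad\gamma=\frac1{2m},\qquad\beta_k=(1+\zeta)k\gamma.$$
Then $\theta=(1+\zeta)\gamma/H_m\le\gamma$, and (3.1) holds. Choose $P$ large and $\delta$ small, so that Lemma 3.7 applies and $\theta+2m\delta/P\le(1+\epsilon)\gamma/H_m$.

Let $-A$ have columns $c_0,\dots,c_m$. Negated columns are never chosen, so $\|\lambda_t\|_1=s_t$. By Proposition 2.2, every run with small $\nu$ is $\rho$-greedy, and Lemma 3.7 gives the result.

(Part 2.) Put
$$r=\lceil L\rceil,\quad J=\lfloor L-14\ln L\rfloor,\quad N=rJ,\quad d=4(r+2),\quad P=J+3\ln r,\quad\delta=r^{-4}.$$
Take $\gamma=2/d$, $\beta_k=1/2$, $\mu_1=1$, and $\mu_k=\lceil\mu_{\le k-1}/r\rceil$ for $k\ge2$. Then $\mu_k/\mu_{\le k}\ge1/(r+1)$, so for large $L$, (3.1) holds with $\zeta=1/(r+1)$ and $\theta=1/(2rJ)$.

The recursion gives $\mu_{\le k}+r\le(1+1/r)(\mu_{\le k-1}+r)$, whence $\mu_{\le N}\le re^J$. Thus $\mu_{\le N}e^{-P}\le r^{-2}$, and the hypothesis of Lemma 3.7 holds for large $L$.

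For large $L$, the instance of Lemma 3.8 has at most $4(r+2)re^J\le e^L\le m$ rows. Also $P\le r$, so Lemma 3.6 gives $\sup_zC_\ell(z)^2\le9r^{13}e^J\le e^L\le C^2$.

Finally, $2N\delta/P\le2r^{-3}\le4\theta/r$. By Lemmas 3.7 and 3.8, $\limsup_t\mathcal M(A\lambda_t)\le(1+4/r)\theta$ for all small $\nu$, and
$$\frac\gamma{(1+4/r)\theta}=J\cdot\frac r{r+2}\cdot\frac r{r+4}\ge J-6\ge L-15\ln L.$$
∎

## C. Deferred Material from Section 4

*Proof of Lemma 4.2.* Give $\Omega=\{1,2,3\}^N$ the uniform distribution, and let $B_j:=\mathbb 1[\omega_j=1]$. By rescaling coordinates, identify $l_p^n$ isometrically with the $p$-sum of $L_p(\Omega)$ and $\mathbb R$. Write its elements as $(V,z)$.

Let $x^{\langle q-1\rangle}:=\operatorname{sign}(x)|x|^{q-1}$. For $a\in(0,1)$,
$$\mathbb E(B_1-a)=\tfrac13-a,\qquad\mathbb E(B_1-a)^{\langle q-1\rangle}=\tfrac13(1-a)^{q-1}-\tfrac23a^{q-1}.$$
At $a=1/3$ the first expression changes sign. The second equals $3^{-q}(2^{q-1}-2)$ there, which is nonzero because $q\ne2$. Hence there is an $a$ near $1/3$ for which the variables $X_j:=(B_j-a)/2$ satisfy
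$$\chi:=-\mathbb EX_1\cdot\mathbb EX_1^{\langle q-1\rangle}>0.$$
Choose $b\in(0,1/2]$ with $b^q\le\chi/2$, and define
$$h(V,z):=\mathbb EX_1\cdot\mathbb EV+bz,\qquad\psi_j(V,z):=\operatorname{Cov}(X_j,V).$$
Then $\xi_j(V,z)=\mathbb E[X_jV]+bz$, which has dual norm at most one.

Given $w$, put $S:=\sum_jw_jX_j$ and $D:=(\mathbb E|S|^q+b^q)^{1/q}\le1$. The maximizing unit vector $v=(V,z)$ is
$$V=(S/D)^{\langle q-1\rangle},\qquad z=(b/D)^{q-1},$$
except that for $q=1$, $V$ may take any values in $[-1,1]$ where $S=0$. In all cases,
$$S(\omega)<S(\omega')\quad\Longrightarrow\quad V(\omega)\le V(\omega').\tag{C.1}$$

(Item 1.) Since $D\le1$, $z\ge b^{q-1}$. With all coordinates but $\omega_j$ fixed, $S$ is strictly larger when $B_j=1$ than when $B_j=0$. By (C.1), $\operatorname{Cov}(X_j,V)\ge0$.

(Item 2.) If $w_k\ge1-\epsilon_0$, then $|S-X_k|\le\epsilon_0$ everywhere. The signed power is continuous at the two nonzero values of $X_k$. So for a small $\epsilon_0$ independent of $N$,
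$$D^{q-1}h(v)=\mathbb EX_1\cdot\mathbb ES^{\langle q-1\rangle}+b^q\le-\chi/2+b^q\le0.$$

(Item 3.) Sort $I$ by decreasing weight, let $j$ be its $i$th member, and put $\rho_i:=(2/3)^{i-1}$. Condition on the bits $B_k$ with $k\notin I$, and partition into cells according to the first $i-1$ bits of $I$. Each cell has conditional probability at most $\rho_i$.

Each weight in $I$ exceeds the sum of all later ones, so the values of $S$ on different cells lie in disjoint intervals. By (C.1), for any $y$, the indicator of $\{V>y\}$ is constant on all cells but at most one. The bit $B_j$ is independent of the conditioning bits, so cells on which the indicator is constant contribute nothing to
$$\operatorname{Cov}(B_j,\mathbb 1[V>y])=\mathbb E\big[(B_j-\tfrac13)\mathbb 1[V>y]\big].$$
This covariance is therefore at most $\rho_i$. It is also at most $\min\{\Pr[V>y],\Pr[V\le y]\}$, and hence at most $\Pr[|V|\ge|y|]$. Integrating over $y\in\mathbb R$,
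$$\psi_j(v)=\tfrac12\operatorname{Cov}(B_j,V)\le\int_0^\infty\min\{\rho_i,\Pr[|V|\ge y]\}\,dy=\int_0^{\rho_i}V^*\le\rho_i^{1/q}.$$
Here $V^*$ is the decreasing rearrangement of $|V|$, and the last step is Hölder's inequality with $\|V\|_p\le1$. Take $\kappa:=\sum_{i\ge1}\rho_i^{1/q}$, which is finite since $q<\infty$. ∎

*Proof of Lemma 4.3.* Interpolate the iterates linearly to get a unit speed path $\lambda(s)$ with $\lambda(s_t)=\lambda_t$. Write $h(s)$, $\psi_j(s)$, and $u_j(s)=h(s)+\psi_j(s)$ for the values of the functionals along it. Each $u_j$ is 1-Lipschitz, and each $\psi_j$ is nondecreasing by Lemma 4.2. Let
$$Z:=\bigcup_{i\in\mathbb Z}[iP-\delta,\ iP+2\delta].$$

If $u_j(s)\notin Z$, then row $j$ was on some plateau $i$ at the start of the current step. Its copies then had total unnormalized weight between $1$ and $e^\delta$ times $R^{j-1-N(i+1/2)}$. For distinct $j$, these exponents differ by nonzero integers, so the weights differ by factors of at least $R/2\ge2$. If all rows are on plateaus, the largest normalized weight is at least $1-2/R\ge1-\epsilon_0$. Away from the endpoints of steps, Lemma 4.2 thus gives
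$$\sum_{j:\,u_j(s)\notin Z}\psi_j'(s)\le\kappa,\qquad\text{and}\qquad h'(s)>0\ \text{ only if some }u_j(s)\in Z.\tag{C.2}$$

The first claim is that the shared part can hardly rise: for $s<s'$,
$$h(s')-h(s)\le3N\delta(s'-s+1).\tag{C.3}$$
Assume $h(s')>h(s)$. For each level $y\in(h(s),h(s')]$, let $T(y)$ be the first time after $s$ at which $h=y$. As $h$ is piecewise linear, $h'(T(y))>0$ for all but finitely many $y$. For each such $y$, (C.2) places some $u_j(T(y))$ in $Z$.

For fixed $j$, the map $y\mapsto u_j(T(y))=y+\psi_j(T(y))$ does not decrease distances, because $\psi_j\circ T$ is nondecreasing. Its range lies in $[u_j(s),u_j(s)+s'-s]$. Since $P\ge1$, this interval meets $Z$ in measure at most $3\delta(s'-s+1)$, and the same bound holds for the preimage of $Z$. Summing over $j$ proves (C.3).

Now fix $t$ and $j$, and put $n_j:=\max\{0,\lfloor u_j(s_t)/P\rfloor\}$. For each $0\le i<n_j$, there is a time interval $I_i\subseteq[0,s_t]$ during which $u_j$ passes from $iP+2\delta$ to $(i+1)P-\delta$ while staying strictly between these values in the interior. These time intervals are disjoint. By (C.3),
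$$P-3\delta\le3N\delta(|I_i|+1)+\int_{I_i}\psi_j'.$$
Since $3\delta+3N\delta\le1/2\le P/2$, summing over $i$ gives
$$\frac{u_j(s_t)-P}2\le\frac{n_jP}2\le3N\delta s_t+\int_0^{s_t}\mathbb 1[u_j(s)\notin Z]\,\psi_j'(s)\,ds.$$
Sum over $j$, and use (C.2) and $3N^2\delta=1/4$. The result is
$$\sum_j\big(u_j(s_t)-P\big)\le(2\kappa+1/2)s_t,$$
which implies the lemma. ∎

*Proof of Theorem 4.1.* (Part 1.) The case $p=1$ follows from Theorem 3.5. For $p>1$, use Lemma 4.3 with $N=\lfloor L/(2\ln R)\rfloor$. The instance has at most $R^N\le m$ rows. For large $N$, Lemma 3.6 gives
$$\sup_zC_\ell(z)^2\le(36N^3\ln R)^2R^N\le R^{2N}\le C^2.$$
The vector $\mathbf e_n$ shows that $\gamma\ge b$, and item 1 of Lemma 4.2 gives $\|\lambda_t\|_p\ge b^{q-1}s_t$. For small $\nu$, all steps are at most $\delta$ by Proposition 2.2. Therefore
$$\limsup_{t\to\infty}\mathcal M(A\lambda_t)\le\frac{2\kappa+1}{Nb^{q-1}}\le\frac{(2\kappa+1)\gamma}{Nb^q},$$
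which has the required form.

(Part 2.) The argument follows Ji et al. (2020). Let $\bar\lambda$ be a unit vector of margin $\gamma$. Condition (W1) and $f\le C_1^2g$ give $\alpha_t\le2C_1^2/\gamma$. Lemma 3.4 and $\|\lambda_t\|_2\ge\min_iu_{t,i}$ give $\|\lambda_t\|_2\to\infty$ and $s_t=O(\|\lambda_t\|_2)$.

Fix $\epsilon>0$, and write $r_t:=\|\lambda_{t-1}\|_2$. For large $t$, rapid decay gives
$$F\big((1+\epsilon)r_t\bar\lambda\big)\le mf\big((1+\epsilon)\gamma r_t\big)\le f(\gamma r_t)\le F(\lambda_{t-1}).$$
As $v_t$ is the normalized negative gradient, convexity yields $\langle v_t,\lambda_{t-1}\rangle/r_t\le(1+\epsilon)\langle v_t,\bar\lambda\rangle$. By concavity of the square root,
$$\|\lambda_t\|_2-r_t\le\frac{\alpha_t\langle v_t,\lambda_{t-1}\rangle}{r_t}+\frac{\alpha_t^2}{2r_t}\le(1+\epsilon)\langle\lambda_t-\lambda_{t-1},\bar\lambda\rangle+o(\alpha_t).$$
Summing over rounds gives $\|\lambda_t\|_2\le(1+\epsilon)\langle\lambda_t,\bar\lambda\rangle+o(\|\lambda_t\|_2)$. Since $\epsilon$ was arbitrary, $\lambda_t/\|\lambda_t\|_2\to\bar\lambda$, and so $\mathcal M(A\lambda_t)\to\gamma$. ∎
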